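\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\risk}{risk}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\surv}{surv}
\DeclareMathOperator{\out}{out}
\DeclareMathOperator{\Round}{Round}
\DeclareMathOperator{\List}{List}

\title{Protecting a Parliament by Public Lottery: Order-Optimal Margins of Victory in Apportionment Elections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A parliament elected in many districts tends to have some seat that very few votes can move. We determine how far an electoral system can prevent this by using a random seed. The seed is independent of the honest votes, but the briber sees both.

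For $q$ districts and $m$ parties, we alter each party's count in each district by at most $w$ votes, in polynomial time, and then apply any given electoral system. In every election, with probability $0.99$, no campaign that bribes at most $cw/\log(qm)$ voters changes a single seat, where $c>0$ is an absolute constant. This order is optimal, as shown by divisor methods and the largest-remainder method with $\lfloor m/2\rfloor$ seats and sufficiently many voters per district. In that setting, evaluating each district separately achieves only $O(w/q)$. If we instead require exact quota in $q\ge m$ districts with $n$ voters and $\kappa$ seats each, the optimal margin has order $n/(\kappa m\log q)$, under a divisibility assumption on~$n$.

For methods applied district by district, a variant with running time exponential only in $m$ also bounds every party's net gain, at every budget, independently of~$q$. The margin guarantee extends to the second-chance mode.
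\end{abstract}

\section{Introduction}

Most parliaments are filled by turning vote counts into whole numbers of seats, district by district~\cite{BY}. Each such conversion has tipping points at which one vote moves a seat. The more districts there are, the closer the election comes to one of these points, and the cheaper it is to tamper with the result.

Bredereck et al.~\cite{Source} study this kind of tampering under the name \emph{strategic campaigns}. For the usual apportionment methods, they compute in polynomial time the cheapest campaign that wins or removes a given number of seats. Their experiments on real elections show that seats become cheaper as the number of districts grows, and that thresholds give a small budget a large effect. They therefore look for a modification of the electoral procedure that obstructs campaigns, and they propose the second-chance mode, in which the corresponding problems are NP-hard.

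Worst-case hardness does not stop a cheap campaign from existing, or from being found in the election at hand. We ask for a stronger kind of protection: \emph{Can an electoral system ensure that cheap campaigns do not exist, and up to which budget?}

A deterministic system cannot do so in every election, since some election sits on a tipping point. We therefore let the system use a lottery, as electoral laws already do for exact ties. The lottery is public, and the attacker chooses a campaign after seeing it. This is the relevant model when ballots can be miscounted, challenged, or altered after the lot is drawn. It is also the relevant model for audits, whose cost depends on the margin of the result that was actually announced.

A separate lottery in each district only moves the tipping points, and the margin still decays like $1/q$ in the number $q$ of districts. We show that one coordinated lottery reduces the decay to $1/\log q$, and that this is best possible.

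\paragraph{Related Work}
The complexity of bribery goes back to Faliszewski et al.~\cite{FHH}. For parliaments, see Bredereck et al.~\cite{Source} and Barr et al.~\cite{Barr}. Xia~\cite{Xia} computes margins of victory, and Stark and Teague~\cite{ST} and Karov and Naor~\cite{KN} design audits for party-list elections. These works analyze particular rules, whereas we optimize over rules. For two candidates and uniformly random votes, majority is the balanced rule that best resists adversarial vote changes; see Heilman's survey~\cite{Hei}.

Randomized apportionment has been studied for its fairness and monotonicity properties~\cite{Gri,AMS}. Closest to our model are Birrell and Pass~\cite{BP}, who approximate a voting rule by returning its outcome on a nearby random profile. We adopt this idea. Their manipulators act without knowing the random choices, so it suffices for them that the outcome \emph{distribution} changes little. We need the \emph{realized} outcome to withstand all small campaigns at once.

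Geometrically, this asks for a padded random partition with padding measured in $\ell_1$ and cell size measured in $\ell_\infty$. Random partitions of normed spaces are well studied~\cite{CCGGP,Naor}, as is their connection with rounding~\cite{KORW,VW}. If running time is ignored, the partition we need can be built by these known methods, using correlated sampling~\cite{Bro,KT}. Their direct implementation takes time exponential in the dimension; compare the two constructions of Czumaj et al.~\cite{CFJ}. The fast algorithms of Krauthgamer et al.~\cite{KPP} partition an explicitly given point set, while we have exponentially many possible tallies. Our algorithm merges and thins lists along a tree, an idea found in Wagner's algorithm~\cite{Wag} and in divide-and-conquer sequential Monte Carlo~\cite{Lin}. Its last step is Broder's min-wise sampling~\cite{Bro}.

\paragraph{Our Contribution}
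Call a system with a public seed \emph{$w$-faithful} to a given electoral system if it always returns that system's outcome for counts that are each within $w$ votes of the true ones. Our main result is that the best margin of victory that can be guaranteed in general by $w$-faithful systems has order
\[
\frac{w}{\log(qm)} .
\]
We attain this margin for every electoral system, with polynomial overhead and without distributional or cryptographic assumptions (Theorem~\ref{thm:faithful}). Thresholds and nationwide compensation are allowed. The matching limit holds for every divisor sequence method and for the largest-remainder method, with $\lfloor m/2\rfloor$ seats and enough voters per district (Theorem~\ref{thm:lower}). The campaigns that prove it are easy to find, so computational hardness cannot improve it. In the same setting, systems that evaluate each district separately guarantee only $O(w/q)$.

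There is also a version without a tolerance parameter. Suppose every party must receive its fair share, rounded up or down, in each of $q\ge\max\{m,4\}$ districts with $n$ voters and $\kappa$ seats, and that $\kappa\lfloor m/2\rfloor$ divides~$n$. Then the best margin has order $n/(\kappa m\log q)$ (Theorems~\ref{thm:quota} and~\ref{thm:quotalower}).

For budgets above the margin, no faithful system can in general keep the price per changed seat high (Proposition~\ref{prop:price}). However, the changes can be made to cancel. For any method applied district by district, with at most $\kappa$ seats each, we keep the optimal order of the margin and ensure that $K$ bribes change no party's national total by more than $O(\kappa(K/w+m))$. This takes time $2^{O(m)}$ times a polynomial (Theorem~\ref{thm:totals}). Finally, we extend the margin guarantee to the second-chance mode (Theorem~\ref{thm:second}).

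These results are asymptotic. Our constants and polynomial degrees are far too large for practical use, and in races closer than the tolerance the lottery may overrule the statutory outcome.

\section{Preliminaries}

We write $[k]=\{1,\dots,k\}$, $[k]_0=\{0,\dots,k\}$, and $\mathbb N=\{0,1,\dots\}$. The $j$-th unit vector is $e_j$, and $\varphi$ is the standard normal density. The letter $C$ denotes an absolute constant that may differ between statements.

\subsection{Useful Facts}

We use three standard facts.
\begin{itemize}
\item[(F1)] A centered Gaussian variable exceeds $a$ standard deviations in absolute value with probability at most $2e^{-a^2/2}$.
\item[(F2)] If $f\ge0$ is unimodal and integrable, then $\bigl|\eta\sum_{k\in\mathbb Z}f(a+k\eta)-\int f\bigr|\le2\eta\sup f$ for all $a$ and all $\eta>0$.
\item[(F3)] A random hash function from $a$-bit strings to $b$-bit strings with uniform, $k$-wise independent values can be stored and evaluated with resources polynomial in $a$, $b$, and $k$. One takes a random polynomial of degree below $k$ over a field of characteristic two.
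\end{itemize}

\subsection{Apportionment Procedures}

There are $q$ districts and $m\ge2$ parties. A \emph{tally} is a table $x\in\mathbb N^{q\times m}$, where $x_{d,i}$ counts the voters in district $d$ whose top choice is party~$i$. Until Section~\ref{sec:second}, an \emph{election} is a tally with at most $n$ voters per district. An \emph{electoral system} $\calR$ is any map from tallies to seat tables in $\mathbb N^{q\times m}$. It is \emph{district-wise} if row $d$ of $\calR(x)$ is a function $\calR_d(x_d)$ of row $d$ of~$x$.

The standard examples treat a district with $\kappa$ seats as follows, after discarding the parties with fewer than $\tau$ votes.
\begin{itemize}
\item A \emph{divisor sequence method}, such as D'Hondt or Sainte-Lagu\"e, divides every count by fixed numbers $1\le d_1<d_2<\cdots$ and gives a seat to each of the $\kappa$ largest quotients.
\item The \emph{largest-remainder method} (LRM) gives each party the integer part of its \emph{fair share}, which is $\kappa$ times its vote share. The remaining seats go to the largest fractional parts.
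\item \emph{First-past-the-post} (FPTP) gives all seats to the strongest party.
\end{itemize}
Ties are broken in a fixed way, and a fixed outcome is used when no votes remain. All these methods are \emph{concordant}: a party with strictly more votes than another gets at least as many seats.

\begin{definition}[seeded systems]
A \emph{seeded system} $\calS$ is a family of maps $\calS_\omega$ from elections to seat tables, indexed by a random seed~$\omega$. It is \emph{district-wise} if every $\calS_\omega$ is. For an integer $w\ge1$, it is \emph{$w$-faithful} to $\calR$ if for every seed $\omega$ and every election $x$ there is a tally $x'$ with $\|x'-x\|_\infty\le w$ and $\calS_\omega(x)=\calR(x')$.
\end{definition}

When we discuss quota, there is no threshold, and every district has exactly $n$ voters and $\kappa$ seats. A seeded system \emph{respects quota} if, for every seed and election, it fills the $\kappa$ seats of each district and gives each party there its fair share rounded up or down.

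\subsection{Strategic Campaigns and Margins}

A \emph{campaign} with budget $K$ changes the ballots of at most $K$ voters, in any districts. It turns $x$ into an election $y$ with $\|y-x\|_1\le2K$.

\begin{definition}[risk and margin]
An election $x$ is \emph{$K$-safe} under $\calS_\omega$ if $\calS_\omega(y)=\calS_\omega(x)$ for every $y$ reachable with budget~$K$. We put
\[
\risk_\calS(K)=\max_x\ \Pr_\omega[\,x\text{ is not $K$-safe under }\calS_\omega\,].
\]
The \emph{guaranteed margin} of $\calS$ is the largest integer $K\le qn$ with $\risk_\calS(K)\le1/2$.
\end{definition}

Thus the honest election is fixed first, the seed is drawn next, and the campaign is chosen last. In a $K$-safe election, none of the constructive or destructive goals of~\cite{Source} can be reached with budget $K$ unless it is already met. Statements about the order of a margin are understood up to rounding down to an integer.

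\begin{example}[independent lotteries]
Two parties are tied, with at least $w$ votes each, in all of $q$ single-seat districts. In each district, add an independent uniform integer from $[-w,w]$ to the first party's count. For $K\le w$, this party then leads by between $1$ and $K$ votes with probability $K/(2w+1)$, and $K$ bribes reverse such a lead. The election is therefore $K$-safe with probability at most $e^{-Kq/(2w+1)}$.
\end{example}

\section{Classical Top-Choice Mode}

We first construct a rounding algorithm, then derive the seeded systems from it, and finally show that their margins are optimal.

\subsection{Stable Rounding}

\begin{theorem}\label{thm:round}
There is a deterministic polynomial-time algorithm that, given $N\ge2$, an integer $n$, a rational $w>0$, a rational vector $x\in[0,n]^N$, and a seed $\omega$, returns a rational vector $\Round_\omega(x)$ with $\|\Round_\omega(x)-x\|_\infty\le w$. The seed is a uniform bit string of length polynomial in $N$ and in the encoding lengths of $n$ and~$w$. For every input $x$ and every $K>0$,
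\[
\Pr_\omega\bigl[\Round_\omega(y)\ne\Round_\omega(x)\text{ for some input $y$ with }\|y-x\|_1\le K\bigr]
\le\frac{CK\ln N}{w}+\frac1N .
\]
\end{theorem}

We first describe the idea. Give each grid point near $x$ a number of lottery tickets proportional to a Gaussian density of width about $w/\sqrt{\log N}$ around~$x$. Return the owner of the ticket with the smallest hash value. The logarithm of a typical point's weight has all partial derivatives of size $O(\log N/w)$. Hence nearly the same tickets are issued throughout an $\ell_1$-ball of radius much smaller than $w/\log N$.

This lottery has exponentially many participants. We cannot discard those of small weight, because most of the total weight lies with them, and any thinning must be consistent across inputs. We therefore let each partial solution carry a noisy record of its own log-weight, and we thin according to this record alone. The records themselves react to changes of the input. To average out this effect, we round $N$ copies of each coordinate.

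\paragraph{Parameters}
By padding with zeros, we assume that $N=2^h$ is a power of four and exceeds a suitable absolute constant. This affects only~$C$. Put
\[
\Gamma=\lceil4\sqrt h\,\rceil,\qquad s=4\Gamma,\qquad H=10\Gamma^2,\qquad M=9^H,\qquad \nu=\frac1{sM\sqrt{2\pi}} .
\]
Then $16h\le\Gamma^2\le25h$, $e^{-\Gamma^2/2}\le N^{-11}$, $N^{200}\le e^H\le\sqrt M$, and $M=N^{O(1)}$. After scaling all inputs by $2\Gamma/w$, we may assume that $w=2\Gamma$.

\paragraph{Labelings}
Consider the tree whose root is an $N\times N$ array and in which the four children of a square are its quadrants. Its leaves are the cells $(i,j)$. It has height $h$ and fewer than $2N^2$ nodes. The nodes that meet a given column $j$ form a complete binary tree. Let $T_v$ be the set of nodes in the subtree of $v$, including~$v$. Sums and products over $c$ range over the children of the node under discussion.

A \emph{labeling} of $v$ is a vector $t\in(\frac1M\mathbb Z)^{T_v}$. Its restriction to $T_c$ is~$t^c$. For an input $x$, define $g_u=g_u(t,x)$ and $E_u=E_u(t,x)$ from the bottom up:
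\begin{align*}
\text{leaf }u=(i,j):&\qquad g_u=\frac{x_j}{\sqrt N}-\frac{t_u}s, & E_u&=\frac{g_u^2}2;\\
\text{inner node }u:&\qquad g_u=\frac{\sum_cE_c-t_u}{s}, & E_u&=\sum_cE_c+\frac{g_u^2}2 .
\end{align*}
We say that $t$ \emph{fits} $x$ if $|g_u|\le2\Gamma$ for all $u\in T_v$. A labeling of the root proposes the vector with entries $\out(t)_j=\sum_it_{(i,j)}/(s\sqrt N)$. It satisfies
\begin{equation}\label{eq:out}
x_j-\out(t)_j=\frac1{\sqrt N}\sum_ig_{(i,j)} .
\end{equation}

Let $\bar t_u=t_u$ for inner nodes and $\bar t_u=0$ for leaves. The \emph{weight} of a labeling of $v$ and, for inner $v$, its \emph{retention rate} are
\[
\wt(t,x)=\nu\exp\bigl(\bar t_v-E_v(t,x)\bigr),\qquad \pi(t)=\nu^4\exp\Bigl(\sum_c\bar t_c-t_v\Bigr).
\]
The retention rate does not depend on~$x$. For a leaf, $\wt(t,x)=\varphi(g_v)/(sM)$. For an inner node, substitution gives
\begin{equation}\label{eq:key}
\pi(t)\wt(t,x)=\frac{\varphi(g_v)}{sM}\prod_c\wt(t^c,x).
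\end{equation}

Suppose $t$ fits $x$. Then $E_u-\bar t_u$, which equals $g_u^2/2$ or $sg_u+g_u^2/2$, has absolute value at most~$H$. Also $\sum_c\bar t_c-t_v=\sum_c(\bar t_c-E_c)+sg_v$ has absolute value at most $5H$. Since $e^HM^{-2}\le\nu\le e^{-2H}$, we obtain
\begin{equation}\label{eq:flat}
M^{-2}\le\wt(t,x)\le e^{-H},\qquad M^{-9}\le\pi(t)\le\tfrac12 .
\end{equation}

\paragraph{The seed}
Only labelings that fit some input are ever hashed. Their labels are bounded, so they have encodings of a fixed polynomial length. Let $b=\lceil10\log_2M\rceil$. Let $\tilde\pi(t)$ be a multiple of $2^{-b}$ within $2^{-b}$ of $\pi(t)$, computed from $t$ alone. By~\eqref{eq:flat}, $|\tilde\pi(t)/\pi(t)-1|\le1/M$.

For each inner node $v$, the seed contains a pairwise independent hash function with $b$-bit values, read as numbers in $[0,1)$. A labeling $t$ of $v$ is \emph{retained} if its hash value is below $\tilde\pi(t)$. It \emph{survives} if its restriction to $T_u$ is retained for every inner node $u\in T_v$. The seed also contains a $2M^3$-wise independent \emph{ticket hash} with $b$-bit values. All these functions are chosen independently. In particular, the probability $\surv(t)$ that $t$ survives is the product of the values $\tilde\pi$ of these restrictions.

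\begin{algorithm}[h]
\caption{$\Round_\omega(x)$, after scaling to $w=2\Gamma$}\label{alg}
\begin{algorithmic}[1]
\STATE for each leaf $v$, let $\List(v)$ contain all labelings of $v$ that fit $x$
\FOR{each inner node $v$, from the bottom up}
\STATE let $\List(v)$ contain all retained labelings $t$ of $v$ that fit $x$ and have $t^c\in\List(c)$ for every child $c$
\STATE \textbf{if} $|\List(v)|>M^3$ \textbf{then return} $x$
\ENDFOR
\STATE delete from the root's list every $t$ with $\|\out(t)-x\|_\infty>2\Gamma$
\STATE \textbf{if} this list is empty \textbf{then return} $x$
\STATE give each remaining $t$ the tickets $(t,1),\dots,(t,k)$, where $|k-M^3\wt(t,x)|\le1$
\RETURN $\out(t)$ for the owner $t$ of the ticket with the smallest hash value, breaking ties lexicographically
\end{algorithmic}
\end{algorithm}

By~\eqref{eq:key}, the numbers $g_u$ of a labeling drawn according to its weight behave like independent standard Gaussians. Our first lemma describes typical vectors of this kind. For $g\in\mathbb R^{T_v}$ and $u\in T_v$, define a linear form $L_u$ and a positive semidefinite quadratic form $Q_u$ in $\delta\in\mathbb R^N$. For a leaf $u=(i,j)$, let $L_u(\delta)=g_u\delta_j/\sqrt N$ and $Q_u(\delta)=\delta_j^2/(2N)$. For an inner node, let
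\[
L_u=\Bigl(1+\frac{g_u}s\Bigr)\sum_cL_c,\qquad
Q_u=e^{g_u/s+1/s^2}\sum_cQ_c+\frac1{s^2}\Bigl(\sum_cL_c\Bigr)^2 .
\]
Call $g$ \emph{very regular} if, for all $u\in T_v$ and $j\in[N]$,
\[
|g_u|\le\Gamma,\qquad |L_u(e_j)|\le3\Gamma,\qquad Q_u(e_j)\le\Gamma^2,\qquad \Bigl|\sum_ig_{(i,j)}\Bigr|\le\Gamma\sqrt N,
\]
where the last condition is imposed only if $v$ is the root. Call $g$ \emph{regular} if the same holds with the bounds $\Gamma+1$, $4\Gamma$, $2\Gamma^2$, and $(\Gamma+1)\sqrt N$.

\begin{lemma}\label{lem:gauss}
A standard Gaussian vector in $\mathbb R^{T_v}$ is very regular with probability at least $1-N^{-8}$.
\end{lemma}

\begin{proof}
Let $u$ meet column $j$, and let $k$ be at most the height of~$u$. Exactly $2^k$ descendants $u'$ of $u$ at distance $k$ meet column~$j$. Let $P(u')$ be the path from $u$ to $u'$, with $u'$ omitted, and put
\[
Z(u,j,k)=2^{-k}\sum_{u'}\exp\Bigl(\frac2s\sum_{a\in P(u')}g_a\Bigr).
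\]
This is the partition function of a polymer on a tree~\cite{DS}, and we bound it by the usual moment expansion. For $k=0$ it equals~$1$. For $k\ge1$, let $p=\Gamma^2$, and let $P_1,\dots,P_p$ be the paths to independent uniform choices of~$u'$. As $2/s^2=1/(8p)$,
\[
\Ex Z^p=\Ex\exp\Bigl(\frac1{8p}\sum_{\alpha,\beta}|P_\alpha\cap P_\beta|\Bigr)
=e^{k/8}\,\Ex\prod_{\beta=2}^p\exp\Bigl(\frac1{4p}\sum_{\alpha<\beta}|P_\alpha\cap P_\beta|\Bigr).
\]
Given $P_1,\dots,P_{\beta-1}$, each overlap $|P_\alpha\cap P_\beta|$ is at least $i$ with probability at most $2^{1-i}$. By convexity of the exponential, the factor with index $\beta$ thus has conditional expectation at most $\sum_{i\ge1}2^{-i}e^{i/4}<2$. Hence $\Ex Z^p\le e^{h/8}2^p\le3^p$, and $\Pr[Z>9]\le3^{-p}\le N^{-11}$.

Condition on values at the inner nodes that all satisfy $|g_u|\le\Gamma$ and make every $Z$ at most~$9$. If $u$ has height $k$ and meets column $j$, then $L_u(e_j)$ is a centered Gaussian. Since $(1+g_a/s)^2\le e^{2g_a/s}$, its variance is at most $2^kZ(u,j,k)/N$. By (F1),
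\begin{equation}\label{eq:L}
|L_u(e_j)|\le3\Gamma\sqrt{2^k/N}
\end{equation}
fails with probability at most $2N^{-11}$. Fact (F1) gives the same bound for each condition on a single $g_u$ or on a column sum. There are fewer than $2N^2$ nodes, fewer than $2N^2$ relevant pairs $(u,j)$, fewer than $2N^2$ triples $(u,j,k)$ with $k\ge1$, and $N$ columns. So all these bounds hold except with probability $14N^{-9}\le N^{-8}$.

It remains to deduce the bound on~$Q_u$. If $u$ does not meet column $j$, then $L_u(e_j)=Q_u(e_j)=0$. Otherwise, unroll the recursion for $Q_u(e_j)$. A node $u'$ of height $k'$ in column $j$ contributes its own term, multiplied by $\exp\sum_{a\in P(u')}(g_a/s+1/s^2)$. Its own term is at most $2^{k'}/N$. This is clear for leaves, and for inner nodes it follows from~\eqref{eq:L} and $1+g_{u'}/s\ge3/4$. By Cauchy--Schwarz, the nodes at distance $k$ from $u$ together contribute at most $e^{h/s^2}\sqrt{Z(u,j,k)}\le4$. Therefore $Q_u(e_j)\le4(h+1)\le\Gamma^2$.
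\end{proof}

For the next three lemmas, fix an input $x$ and a radius $\varepsilon\le1/(100\Gamma)$. Let $B$ be the set of inputs within $\ell_1$-distance $\varepsilon$ of $x$, and put $\theta=5\Gamma\varepsilon\le1/20$. A labeling $t$ is \emph{regular} if the vector $g(t,x)$ is.

\begin{lemma}\label{lem:smooth}
If $t$ is a regular labeling of $v$ and $y\in B$, then $t$ fits $y$, and $|E_u(t,y)-E_u(t,x)|\le\theta$ for all $u\in T_v$.
\end{lemma}

\begin{proof}
Let $\delta=y-x$, $g=g(t,x)$, and $\Delta_u=E_u(t,y)-E_u(t,x)$. Both $|L_u|$ and $\sqrt{Q_u}$ are seminorms, so $|L_u(\delta)|\le4\Gamma\varepsilon$ and $Q_u(\delta)\le2\Gamma^2\varepsilon^2$. We show by induction that
\[
0\le\Delta_u-L_u(\delta)\le Q_u(\delta).
\]
At a leaf, the second inequality is an equality. At an inner node, write $\sum_c\Delta_c=\alpha+\rho$ with $\alpha=\sum_cL_c(\delta)$ and $0\le\rho\le\sum_cQ_c(\delta)\le1$. Then $g_u$ changes by $(\alpha+\rho)/s$, so
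\[
0\le\Delta_u-L_u(\delta)=\Bigl(1+\frac{g_u}s\Bigr)\rho+\frac{(\alpha+\rho)^2}{2s^2}
\le\Bigl(1+\frac{g_u}s+\frac1{s^2}\Bigr)\rho+\frac{\alpha^2}{s^2}\le Q_u(\delta).
\]
It follows that $|\Delta_u|\le4\Gamma\varepsilon+2\Gamma^2\varepsilon^2\le\theta$. Each $g_u$ changes by at most $\max\{\varepsilon,4\theta/s\}\le1$, so $|g_u(t,y)|\le\Gamma+2\le2\Gamma$.
\end{proof}

A briber may also promote a labeling that has almost no weight at~$x$. To control all such attempts at once, put
\[
\wt^+(t)=\sup\{\wt(t,y): y\in B,\ t\text{ fits }y\}.
\]
Labelings that fit no $y\in B$ play no role and are omitted from the sums below.

\begin{lemma}\label{lem:envelope}
For the labelings of any node $v$,
\[
\sum_{t\text{ regular}}\surv(t)\wt^+(t)\le1.1
\qquad\text{and}\qquad
\sum_{t\text{ not regular}}\surv(t)\wt^+(t)\le2N^{-4}.
\]
\end{lemma}

\begin{proof}
Associate with $t$ the cube $D(t)=g(t,x)+[0,\frac1{sM})^{T_v}$. Once the labels below $u$ are fixed, $g_u$ runs through a translate of $\frac1{sM}\mathbb Z$ as $t_u$ varies. Hence the cubes of all labelings partition $\mathbb R^{T_v}$. Let $\gamma$ be the standard Gaussian measure. Iterating~\eqref{eq:key} shows that, if $\|g(t,x)\|_\infty\le3\Gamma$,
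\begin{equation}\label{eq:cube}
\surv(t)\wt(t,x)\le\Bigl(1+\frac1M\Bigr)^{2N^2}\prod_{u\in T_v}\frac{\varphi(g_u)}{sM}\le1.01\,\gamma(D(t)),
\end{equation}
because $\varphi$ varies by a factor of at most $e^{1/M}$ along each edge of the cube. With Lemma~\ref{lem:smooth}, the first sum is at most $1.01e^\theta\le1.1$.

Next, if $D(t)$ contains a very regular point, then $t$ is regular. Indeed, on the box $\|g\|_\infty\le\Gamma+1$, the factors $1+g_u/s$ and $e^{g_u/s+1/s^2}$ lie in $[0,2]$, so their products along paths are at most~$N$. Unrolling the recursions bounds $L_u(e_j)$, $\sum_cL_c(e_j)$, and their partial derivatives by $N^3$, and the partial derivatives of $Q_u(e_j)$ by~$N^9$. So each quantity in the definition of regularity differs by at most $2N^{11}/M<1$ between the two points. By Lemma~\ref{lem:gauss}, the cubes of the non-regular labelings have total measure at most~$N^{-8}$.

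We now show by induction on the height $k$ of $v$ that the second sum is at most $\beta_k=2\cdot16^kN^{-8}$. This suffices, as $16^h=N^4$. We split the sum into two parts.

\emph{Case 1: $v$ is a leaf, or all four restrictions $t^c$ are regular.} By Lemma~\ref{lem:smooth}, passing from $x$ to $y\in B$ changes $\sum_cE_c$ by at most $1/5$. It changes $g_v$ by at most $1/(5s)$, also when $v$ is a leaf. Since $t$ fits some $y\in B$, we have $\|g(t,x)\|_\infty\le3\Gamma$. Thus $g_v^2/2$ changes by at most $1/5$, and $\wt^+(t)\le e^{2/5}\wt(t,x)$. By~\eqref{eq:cube}, the non-regular labelings of this kind contribute at most $2N^{-8}$.

\emph{Case 2: Some restriction $t^c$ is not regular.} Fix the four restrictions, and let $I(y)=\sum_cE_c(t^c,y)$. Let $I_0$ be the infimum of $I(y)$ over those $y\in B$ that all four restrictions fit. The product $\prod_c\wt(t^c,y)$ is a constant multiple of $e^{-I(y)}$. For these $y$, it is therefore at most $e^{-(I(y)-I_0)}\prod_c\wt^+(t^c)$. By~\eqref{eq:key},
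\[
\pi(t)\wt^+(t)\le\frac1{sM}\,f\Bigl(\frac{I_0-t_v}s\Bigr)\prod_c\wt^+(t^c),
\qquad\text{where } f(a)=\sup_{z\ge0}e^{-z}\varphi(a+z/s).
\]
We have $f(a)=\varphi(a)$ for $a\ge-s$, and $f(a)=\varphi(s)e^{s(a+s)}$ otherwise. So $f$ is unimodal with integral at most $1+\varphi(s)/s$. By (F2), summing over $t_v$ gives
\[
\sum_{t_v}\surv(t)\wt^+(t)\le2\prod_c\surv(t^c)\wt^+(t^c).
\]
Summing over the quadruples with a non-regular member gives at most $2\cdot4\cdot1.2^3\beta_{k-1}\le14\beta_{k-1}$.

Case~1 alone settles $k=0$. For $k\ge1$, the total is at most $2N^{-8}+14\beta_{k-1}\le\beta_k$.
\end{proof}

\begin{lemma}\label{lem:mass}
Let $W_v$ be the sum of $\wt(t,x)$ over the surviving labelings of $v$ that fit~$x$. Then $|W_{\mathrm{root}}-1|\le N^{-2}$ with probability at least $1-N^{-2}$.
\end{lemma}

\begin{proof}
By (F1) and (F2), the sum of $\varphi(g)/(sM)$ over the points $g\in[-2\Gamma,2\Gamma]$ of any translate of $\frac1{sM}\mathbb Z$ is within $N^{-7}$ of~$1$. This applies to $W_v$ for every leaf.

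For an inner node $v$, condition on the hash functions strictly below~$v$. By~\eqref{eq:key}, the conditional mean of $W_v$ is within a factor $1\pm N^{-6}$ of $\prod_cW_c$. By pairwise independence and~\eqref{eq:flat}, the conditional variance is at most $e^{-H}$ times this mean. By Chebyshev's inequality, the event that $\prod_cW_c\le2$ and $|W_v-\prod_cW_c|>N^{-5}$ has probability at most~$N^{-5}$.

With probability at least $1-N^{-2}$, this event occurs at no node. Since $(1+a)^4\le1+5a$ for $0\le a\le N^{-2}$, induction then gives $|W_v-1|\le6^kN^{-5}\le N^{-2}$ at every height $k\le h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
Algorithm~\ref{alg} always returns a vector within $2\Gamma=w$ of~$x$. At each node it tries at most $M^{12}$ quadruples, and at most $4\Gamma sM+1$ labels for each. The numbers $g_u$ and $E_u$ are rational. Their common denominator is essentially squared at each of the $h$ levels, so their lengths remain polynomial. The exponentials are needed only to polynomially many bits. Together with (F3), this gives the bounds on time and seed length.

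By Lemmas~\ref{lem:envelope} and~\ref{lem:mass} and Markov's inequality, the following statements hold except with probability $4N^{-2}$:
\begin{enumerate}
\item[(a)] $|W_{\mathrm{root}}-1|\le N^{-2}$;
\item[(b)] the surviving non-regular labelings of the root have total $\wt^+$ at most $N^{-2}$;
\item[(c)] at every node, the surviving labelings have total $\wt^+$ at most $M$.
\end{enumerate}
Fix the hash functions of the nodes so that (a)--(c) hold. By (c) and~\eqref{eq:flat}, no list has more than $M^3$ entries for any $y\in B$. Let $W$ be the total weight at $x$ of the surviving regular labelings of the root. By (a) and (b), $|W-1|\le2N^{-2}$. By Lemma~\ref{lem:smooth} and~\eqref{eq:out}, each of these labelings receives tickets for every $y\in B$, and its weight stays within a factor $e^{\pm\theta}$ of its weight at~$x$.

By~\eqref{eq:flat}, rounding a weight to a number of tickets has relative error at most $1/M$. So at least $(1-1/M)M^3e^{-\theta}W$ tickets are issued for \emph{every} $y\in B$. At most $(1+1/M)M^3(e^\theta W+N^{-2})\le2M^3$ tickets are issued for \emph{some} $y\in B$. The ratio of these two numbers is at least $1-2\theta-2N^{-2}$.

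The hash values of the tickets in the larger set are independent, and they are distinct except with probability $2M^6/2^b\le N^{-2}$. If the smallest value belongs to a ticket in the smaller set, that ticket wins for all $y\in B$. Hence the output is constant on $B$ except with probability
\[
2\theta+7N^{-2}\le10\Gamma\varepsilon+1/N .
\]
The weaker bound $100\Gamma\varepsilon+1/N$ holds for every radius, since it exceeds $1$ when $\varepsilon>1/(100\Gamma)$. Undoing the scaling gives $\varepsilon=2\Gamma K/w$, and $\Gamma^2\le25\log_2N$ completes the proof.
\end{proof}

\subsection{Systems with Large Margins}

\begin{theorem}\label{thm:faithful}
For every electoral system $\calR$, every integer $w\ge1$, and every $N\ge qm$, there is a seeded system $\calS$ that is $w$-faithful to $\calR$ and satisfies
\[
\risk_\calS(K)\le\frac{CK\ln N}w+\frac1N\qquad\text{for all }K .
\]
It runs in time polynomial in $N$, $\log n$, and $\log w$, plus one evaluation of~$\calR$.
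\end{theorem}

\begin{proof}
Pad the election $x$ with zeros to length $N$ and compute $\Round_\omega(x)$. Replace each of the $qm$ relevant entries by a nearest nonnegative integer, and apply $\calR$ to the result. As $w$ and the entries of $x$ are integers, this tally is within $w$ of~$x$. The outcome depends only on $\Round_\omega(x)$, so Theorem~\ref{thm:round} with radius $2K$ applies.
\end{proof}

With $N=\max\{qm,200\}$, the risk is at most $0.01$ for all $K\le cw/\log(qm)$, where $c>0$ is an absolute constant. We next show that the freedom left by the quota axiom already suffices for such a guarantee.

\begin{theorem}\label{thm:quota}
Let every district have $n$ voters and $\kappa$ seats, and let $N\ge qm$. There is a seeded system $\calS$ that respects quota, runs in time polynomial in $N$, $\log n$, and $\log\kappa$, and satisfies
\[
\risk_\calS(K)\le\frac{CK\kappa m\ln N}n+\frac1N\qquad\text{for all }K .
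\]
\end{theorem}

\begin{proof}
LRM deviates from each fair share by at most $1-1/m$. Indeed, if $k$ seats are assigned by remainders, then the remainders sum to~$k$. A remainder $\rho$ that is rounded down satisfies $(k+1)\rho\le k$ with $k+1\le m$. The smallest remainder $\rho$ that is rounded up satisfies $k\le(k-1)+m\rho$.

Compute $\tilde x=\Round_\omega(x)$ with tolerance $w=n/(3\kappa m)$. From $\tilde x$ alone, compute a nonnegative rational table $x'$ with row sums $n$ and $\|x'-\tilde x\|_\infty\le w$. Such a table exists because $x$ is one. Apply LRM to each row of~$x'$. The fair shares for $x'$ and $x$ differ by at most $2/(3m)$. So each seat count differs from the true fair share by less than one. The risk bound follows from Theorem~\ref{thm:round}.
\end{proof}

These theorems say nothing about larger budgets. A campaign that changes the winning ticket may affect many close races at once. We now prevent any party from accumulating these changes.

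\begin{theorem}\label{thm:totals}
Let $\calR$ be a polynomial-time district-wise system with at most $\kappa$ seats per district. Let $w\ge3$ and $N\ge(q+1)m$. There is a seeded system that is $w$-faithful to $\calR$, has risk at most $CK\ln N/w+1/N$, and has the following property. For every seed, election, and budget $K$, no campaign changes any party's total number of seats by more than
\[
\kappa\Bigl(\frac{10K}w+2m+4\Bigr).
\]
Its running time is $2^{O(m)}$ times a polynomial in $N$ and the input length.
\end{theorem}

\begin{proof}
Put $a=\lfloor w/3\rfloor\ge w/5$. Round each entry of $x$ independently to an adjacent multiple of $a$, preserving its expectation. Let $F(x)\in\mathbb Q^m$ be the vector of expected national seat totals under~$\calR$. It can be computed exactly with $2^m$ evaluations per district. Changing one entry of $x$ by one changes the rounded row's distribution by at most $1/a$ in total variation. So it changes $F$ by at most $\kappa/a$ in each coordinate and by at most $2\kappa/a$ in~$\ell_1$.

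A campaign with budget $K$ therefore moves the vector $(x,\frac a\kappa F(x))$ by at most $6K$ in~$\ell_1$. Round this vector by Theorem~\ref{thm:round} with tolerance $a$, and write the result as $(\tilde x,\frac a\kappa\tilde F)$. The remaining steps use only $\tilde x$ and $\tilde F$, which gives the risk bound.

Let $G_d$ be the set of vectors in $(a\mathbb N)^m$ within $\ell_\infty$-distance $2a$ of~$\tilde x_d$. Then $|G_d|\le5^m$. Consider the polytope of all $(\lambda_{d,z})_{d\in[q],\,z\in G_d}\ge0$ with
\[
\sum_{z\in G_d}\lambda_{d,z}=1\quad\text{for all }d,\qquad
\Bigl\|\sum_{d,z}\lambda_{d,z}\calR_d(z)-\tilde F\Bigr\|_\infty\le\kappa .
\]
It contains the distributions that define $F(x)$. Compute one of its vertices deterministically. As in the Shapley--Folkman lemma~\cite{Starr}, a vertex has at most $q+m$ positive entries, since the displayed constraints have rank at most $q+m$. So at most $m$ districts have more than one positive entry.

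In each district, choose the first $z$ with $\lambda_{d,z}>0$ and return $\calR_d(z)$. This is $w$-faithful because $\|z-x_d\|_\infty\le3a$. Each party's total is within $(m+1)\kappa$ of its entry in $\tilde F$, and hence within $(m+2)\kappa$ of its entry in $F(x)$. The same holds after a campaign, which changes that entry of $F$ by at most $2K\kappa/a\le10K\kappa/w$.
\end{proof}

The term of order $\kappa K/w$ is needed for FPTP with $\kappa$ seats per district. Suppose a party trails its only rival by $2w+1$ votes everywhere. Then every $2w+1$ bribes win it another district under every $w$-faithful system.

\subsection{Limits for All Systems}

The next lemma is a quantitative relative of Lebesgue's covering theorem. Let a grid $[\ell]_0^A$ be partitioned into cells. A coordinate $j\in A$ is \emph{one-sided} for a cell if the cell has no point with $z_j=0$, or no point with $z_j=\ell$. A point is \emph{$K$-stable} if its cell contains every grid point obtained from it by changing one coordinate by at most~$K$.

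\begin{lemma}\label{lem:grid}
Let $K\ge1$ be an integer, and let every cell have at least $N\ge1$ one-sided coordinates. The fraction of points that are not $K$-stable is
\begin{enumerate}
\item[(i)] at least $\min\{1,K/\ell\}$, and
\item[(ii)] at least $\tanh\bigl(K\ln N/(4\ell)\bigr)$ if $N\ge4$.
\end{enumerate}
\end{lemma}

\begin{proof}
We prove both bounds within each cell~$X$. Choose a set $J$ of $N$ one-sided coordinates. After reflecting coordinates, we have $z_j<\ell$ for all $z\in X$ and $j\in J$. If $z\in X$ is $K$-stable and $j\in J$, then $z_j+K<\ell$, and $z+e_j,\dots,z+Ke_j$ all lie in~$X$.

For (i), fix $j\in J$. A line in direction $j$ contains at most $\ell$ points of~$X$. The $K$ highest of them, or all of them if there are fewer, are not $K$-stable.

For (ii), let $f(a)=N^{a/(2\ell)}$, $\lambda=f(K)$, and $\Phi(z)=\sum_{j\in J}f(z_j)$. Each $K$-stable point $z\in X$ distributes one unit of mass, sending $f(z_j)/\Phi(z)$ to $z+Ke_j\in X$ for each $j\in J$. For every grid point $y$, we have $f(y_j)\le\sqrt N\le\Phi(y)/2$. Therefore
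\[
\Phi(y-Ke_j)=\Phi(y)-\Bigl(1-\frac1\lambda\Bigr)f(y_j)\ge\frac{1+1/\lambda}2\,\Phi(y).
\]
So the total mass that $y$ receives is at most
\[
\sum_{j\in J}\frac{f(y_j)/\lambda}{\frac12(1+1/\lambda)\Phi(y)}=\frac2{1+\lambda}.
\]
Hence $X$ has at most $2|X|/(1+\lambda)$ points that are $K$-stable. Finally, $1-\frac2{1+\lambda}=\tanh(\frac12\ln\lambda)$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\calR$ apply in every district, with threshold zero, either a divisor sequence method or LRM with $r=\lfloor m/2\rfloor$ seats, or FPTP with $r=1$ seat. Let $qr\ge4$ and $n\ge c_\calR\,rw$, where the constant $c_\calR$ depends only on the method. Every seeded system $\calS$ that is $w$-faithful to $\calR$, whatever its running time, satisfies
\[
\risk_\calS(K)\ge\tanh\Bigl(\frac{K\ln(qr)}{20w}\Bigr).
\]
If $\calS$ is district-wise, then $\risk_\calS(K)\ge1-e^{-Kq/(5w)}$. Both bounds hold even if campaigns may only move votes between two parties in one district.
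\end{theorem}

\begin{proof}
\emph{Construction.} Put $\ell=5w$. In each district, form $r$ disjoint pairs of parties, and give any other party no votes. For $z\in[\ell]_0^{qr}$, give the two parties of pair $j$ exactly $T+z_j$ and $T+\ell-z_j$ votes. Here $T$ is a constant multiple of $w$ with $T+6w<2(T-w)$ and, for a divisor sequence method with $r\ge2$, with $(T+6w)/d_2<(T-w)/d_1$. Moving from $z$ to $z'$ costs $\|z-z'\|_1$ bribes.

\emph{Forced seats.} Consider any tally within $w$ of such an election. No party gets two seats in a district. For LRM, all fair shares are below one. For divisor sequence methods, $2r$ first quotients exceed all second quotients.

If $z_j=0$, the first party of pair $j$ has at most $T+w$ votes. The originally stronger party of each of the $r$ pairs has at least $T+\ell/2-w>T+w$ votes. By concordance, the first party of pair $j$ gets no seat.

If $z_j=\ell$, this party similarly has more votes than one member of each pair and than all unpaired parties. If it had no seat, only $r-1$ parties would remain for the $r$ seats. So it gets a seat.

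\emph{Counting.} Fix a seed, and partition the grid according to the seat table. By the preceding paragraphs, all $qr$ coordinates are one-sided for every cell. A point that is not $K$-stable is an election that is not $K$-safe. By Lemma~\ref{lem:grid}(ii), such elections form at least the claimed fraction of the grid. This holds for every seed, so by averaging, some election is unsafe with at least this probability.

If $\calS_\omega$ is district-wise, apply Lemma~\ref{lem:grid}(i) to each district separately. For uniform $z$, the districts are independent. So all of them are $K$-stable with probability at most $e^{-Kq/\ell}$, and we average as before.
\end{proof}

In this setting, the guaranteed margin is thus at most $11w/\ln(qr)$, and at most $4w/q$ for district-wise systems. The campaigns in the proof can be found by trying at most $2qrK$ possibilities, with only black-box access to $\calS_\omega$.

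\begin{theorem}\label{thm:quotalower}
Let $q\ge4$ and $r=\lfloor m/2\rfloor$, and let $\kappa r$ divide~$n$. Every seeded system $\calS$ that respects quota satisfies
\[
\risk_\calS(K)\ge\tanh\Bigl(\frac{K\kappa r\ln q}{4n}\Bigr).
\]
If $\calS$ is district-wise, then $\risk_\calS(K)\ge1-e^{-K\kappa rq/n}$.
\end{theorem}

\begin{proof}
Put $\ell=n/(\kappa r)$. In each district, first give party~$1$ exactly $(\kappa-1)n/\kappa$ votes. Then form $r$ disjoint pairs, and give the parties of pair $j$ another $z_j$ and $\ell-z_j$ votes. By quota, party~$1$ gets at least $\kappa-1$ seats. The last seat must go to a party that received votes in the second step, since all other parties have integer fair shares that are already met.

For a fixed seed, each cell therefore has a one-sided coordinate in every district, namely that of the pair which holds the last seat. Apply Lemma~\ref{lem:grid}(ii) with $N=q$, or Lemma~\ref{lem:grid}(i) in each district, and average as in Theorem~\ref{thm:lower}.
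\end{proof}

Our systems raise the cost of the cheapest successful campaign from $O(w/q)$ to order $w/\log(qm)$. The cost \emph{per changed seat} cannot be raised in this way. This is why Theorem~\ref{thm:totals} concerns net totals.

\begin{proposition}\label{prop:price}
In the setting of Theorem~\ref{thm:lower}, let $\calS$ be $w$-faithful and let $a\in[5w]$. There is an election in which, with probability at least $1-e^{-aqr/(5w+1)}$, some campaign changes $k\ge1$ entries of the seat table with at most $ak$ bribes.
\end{proposition}

\begin{proof}
Use the elections from the proof of Theorem~\ref{thm:lower}, and fix a seed. Let $\chi_j(z)\in\{0,1\}$ be the number of seats of the first party of pair~$j$. Let $X$ be the set of points without such a campaign.

Let $z\in X$. If $\chi_j(z)=1$, then $z_j>a$, because setting $z_j$ to zero changes a seat. Likewise, $\chi_j(z)=0$ implies $z_j<\ell-a$. So $z\mapsto z-a\chi(z)$ maps $X$ into $[\ell-a]_0^{qr}$. This map is injective on $X$: two distinct points with the same image satisfy $\|z-z'\|_1=a\|\chi(z)-\chi(z')\|_1>0$, which gives a campaign of the excluded kind. Hence $X$ contains at most a fraction $(1-\frac a{\ell+1})^{qr}$ of the grid. Averaging over the seed completes the proof.
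\end{proof}

\section{Second-Chance Mode}\label{sec:second}

In the second-chance mode of Bredereck et al.~\cite{Source}, an election consists of rankings of the parties. A party \emph{qualifies} in a district if it has at least $\tau$ top choices there. Each ballot then supports its highest-ranked qualifying party, and seats are apportioned among the qualifying parties according to these supports.

We call a seeded system \emph{$w$-faithful} in this mode if it follows this procedure with two liberties. It may alter each top-choice count by at most $w$ when deciding who qualifies. It may then alter each resulting support by at most $w$ when apportioning seats. Campaigns may replace rankings arbitrarily, and risk is defined as before.

\begin{theorem}\label{thm:second}
For every polynomial-time apportionment method, all thresholds, every integer $w\ge1$, and every $N\ge qm$, the second-chance mode has a $w$-faithful seeded system with risk at most $CK\ln N/w+2/N$. It runs in time polynomial in $N$ and the input length.
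\end{theorem}

\begin{proof}
Use two independent seeds. With the first, round the table of top choices as in Theorem~\ref{thm:faithful}, and determine who qualifies. With the second, round the table of supports in the same way, and apportion the seats.

Fix the honest election. Except with probability $C'K\ln N/w+1/N$, where $C'$ is the constant of Theorem~\ref{thm:faithful}, no campaign with budget $K$ changes who qualifies. Condition on such a first seed. The honest table of supports is now fixed and independent of the second seed. Each bribed ballot moves at most one unit of support, so every campaign moves this table by at most $2K$ in~$\ell_1$. A second application of Theorem~\ref{thm:round} and a union bound give the claim.
\end{proof}

For $\tau=0$, the two modes coincide. Hence Theorem~\ref{thm:lower} shows that this guarantee, too, has the optimal order in general.

\section{Conclusion and Future Work}

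\begin{table}[h]
\centering
\caption{Guaranteed margins, up to rounding. The limits hold under the hypotheses of the cited theorems; in the first row, they are stated for divisor sequence methods and LRM.}\label{tab}
\small
\begin{tabular}{lccc}
\toprule
 & achieved in & limit for & limit for\\
 & polynomial time & all systems & district-wise systems\\
\midrule
$w$-faithful & $\Omega\bigl(\frac w{\log(qm)}\bigr)$ (Thms.~\ref{thm:faithful}, \ref{thm:second}) & $O\bigl(\frac w{\log(qm)}\bigr)$ (Thm.~\ref{thm:lower}) & $O\bigl(\frac wq\bigr)$ (Thm.~\ref{thm:lower})\\[1ex]
quota & $\Omega\bigl(\frac n{\kappa m\log(qm)}\bigr)$ (Thm.~\ref{thm:quota}) & $O\bigl(\frac n{\kappa m\log q}\bigr)$ (Thm.~\ref{thm:quotalower}) & $O\bigl(\frac n{\kappa mq}\bigr)$ (Thm.~\ref{thm:quotalower})\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab} summarizes our results on margins. Districts necessarily make a parliament easier to tamper with, but almost all of the loss comes from deciding them separately. A coordinated public lottery reduces the loss from linear to logarithmic in their number, even against a fully informed and computationally unbounded briber.

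Three questions remain open. First, we do not show that our systems are monotone for a fixed seed, and it would be good to know whether the optimal margin is compatible with a party never losing seats by gaining votes. Second, the factor $2^{O(m)}$ in Theorem~\ref{thm:totals} may be avoidable. Third, a simple variant with small constants would allow the coordinated lottery to be tested on the election data of~\cite{Source}.

\end{document}
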